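# A finite-length proof of global and superlinear convergence for a Broyden-like method with a derivative-free line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Zhou and Sun [Ann. Oper. Res., 2022] proved that a Broyden-like method with a nonmonotone derivative-free line search converges to a solution of a smooth nonlinear equation. They assume that a level set is bounded, that the Jacobian is Lipschitz continuous on it, and that the Jacobian is nonsingular at the accumulation points of the iterates. For one particular value of a parameter $\gamma$, they also obtain a Q-superlinear rate. We give a short, self-contained proof of both conclusions under the same assumptions and for every admissible $\gamma$. The proof first shows that the sequence of iterates has finite length. One expansion at the limit point then shows that unit steps are eventually taken, that the limit is a solution, and that the rate is Q-superlinear.

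**Keywords** Nonlinear equation · Broyden-like method · Nonmonotone line search · Finite length · Superlinear convergence

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$ with Jacobian $F'$, we seek a solution of

$$F(x)=0. \tag{1.1}$$

The method of Broyden (1965) replaces the Jacobian in Newton's method by a matrix $B_k$, which receives a rank-one correction after each step. Powell (1970) scaled the correction to keep $B_k$ invertible, and the resulting scheme is called the Broyden-like method. Its direction need not decrease $\|F\|$, so ordinary descent line searches do not apply.

Griewank (1986) combined the method with a derivative-free line search and obtained superlinear convergence from within compact level sets on which $F$ has a differentiable inverse. Li and Fukushima (2000) proved global and superlinear convergence for a backtracking rule that tolerates small increases of $\|F\|$. Burdakov and Kamandi (2017) carried that analysis over to multipoint secant methods. Tang, Zhou and Sun (2022) relaxed the Li–Fukushima rule by comparing trial residuals with a reference value $\Phi_k\ge\|F(x^k)\|$. Their main result, Theorems 3–5 of that paper, is global convergence, together with a Q-superlinear rate when the parameter of the unit-step test equals

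$$\gamma=\xi^{-2},\qquad \xi:=(1-\tau)(1+\eta)e^{\eta}\|F(x^0)\|+1 . \tag{1.2}$$

Here $\tau$ and $\eta$ are parameters of the line search.

Their proof follows the scheme of Li and Fukushima and imports several lemmas from it. Let $s^k$ denote the steps and $\zeta_k$ the relative secant errors, defined in (3.2). Once $\sum\|s^k\|^2<\infty$ is known, the proof has six stages.

1. The averages of $\zeta_k^2$ tend to zero.
2. Nested subsequences and a case distinction on the step sizes give $F(x^k)\to0$.
3. A theorem on isolated accumulation points gives convergence of $\{x^k\}$.
4. A local lemma shows that an iteration with small $\zeta_k$ contracts the residual.
5. A count of these iterations gives an R-linear rate. This is where (1.2) and the bound $\Phi_k\le\xi\|F(x^k)\|$ enter.
6. The linear rate gives $\sum\|s^k\|<\infty$, hence $\zeta_k\to0$ and the superlinear rate.

The purpose of this paper is to pass directly from $\sum\|s^k\|^2<\infty$ to $\sum\|s^k\|<\infty$, which makes stages 1–5 unnecessary. The matrix update bounds the $\ell^2$ norm of the secant errors by a multiple of the path length. The quasi-Newton equation bounds the path length by a constant plus a multiple of $\sum\zeta_k\|s^k\|$. Since the tails of $\sum\|s^k\|^2$ are small, the Cauchy–Schwarz inequality combines these estimates into a bound on the length. The restriction (1.2) disappears with the counting argument.

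Several ingredients are known. The Frobenius-norm identity (3.3) belongs to the classical theory of the update (Broyden, 1970; Broyden et al., 1973; Moré & Trangenstein, 1976). Applying it to Jacobians averaged along the steps is taken from Li and Fukushima (2000), and our Lemma 2 is a quantitative form of their Lemma 2.6. Our Theorem 1 condenses estimates of Tang et al. (2022). The final expansion adapts the argument of Dennis and Moré (1974). Finite-length proofs are familiar in descent methods (e.g., Attouch & Bolte, 2009), and cumulative bounds on Jacobian approximation errors also drive the analysis of a different algorithm by Jiang and Mokhtari (2024). The contribution here is the direct argument in Theorem 2 and the shorter proof that it permits. Our description of Li and Fukushima's proof relies on the accounts of Burdakov and Kamandi (2017) and Tang et al. (2022), and that of Griewank's result on his abstract.

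Section 2 recalls the algorithm and derives what is needed from its line search. Section 3 proves the main result, Theorem 3, and Section 4 concludes. None of the proofs relies on a cited result. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm.

## 2 The Broyden-like method and its line search

The following is the algorithm of Tang et al. (2022), except that we also allow $\gamma=1$. For $\tau=1$ it is the method of Li and Fukushima (2000). Throughout, $f_k:=\|F(x^k)\|$.

**Algorithm N-BLM**

**Step 0** Fix $\rho,\delta,\sigma,\theta\in(0,1)$, $\gamma,\tau\in(0,1]$, and numbers $\eta_k>0$ with $\sum_{k\ge0}\eta_k\le\eta<\infty$. Take $x^0\in\mathbb R^n$ and an invertible matrix $B_0$. Put $\Phi_0:=f_0$ and $k:=0$.

**Step 1** Stop if $f_k=0$. Otherwise put $d^k:=-B_k^{-1}F(x^k)$.

**Step 2** Put $\lambda_k:=1$ if

$$\|F(x^k+d^k)\|\le\gamma f_k-\rho\|d^k\|^2. \tag{2.1}$$

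Otherwise let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

$$\|F(x^k+\lambda d^k)\|\le(1+\eta_k)\Phi_k-\sigma\|\lambda d^k\|^2. \tag{2.2}$$

**Step 3** Put $s^k:=\lambda_kd^k$, $x^{k+1}:=x^k+s^k$, $y^k:=F(x^{k+1})-F(x^k)$ and

$$\Phi_{k+1}:=(1-\tau)\frac{[(1+\eta_k)\Phi_k+1]f_{k+1}}{f_{k+1}+1}+\tau f_{k+1}. \tag{2.3}$$

**Step 4** Pick $\theta_k\in[1-\theta,1+\theta]$ for which

$$B_{k+1}:=B_k+\theta_k\frac{(y^k-B_ks^k)(s^k)^T}{\|s^k\|^2} \tag{2.4}$$

is invertible. Increase $k$ by one and return to Step 1.

If the algorithm stops, it has found a solution. We therefore consider only runs with $f_k>0$, and hence $s^k\ne0$, at every iteration. Step 4 can always be carried out, because $\det B_{k+1}$ is an affine function of $\theta_k$ that is nonzero at $\theta_k=0$. Since $\log(1+\eta_k)<\eta_k$, we have

$$P:=\prod_{k=0}^\infty(1+\eta_k)<e^\eta .$$

**Theorem 1** *Algorithm* N-BLM *is well defined. Moreover, $f_k\le\Phi_k\le Pf_0$ for all $k$, and $\sum_{k\ge0}\|s^k\|^2<\infty$.*

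**Proof** Suppose that $f_k\le\Phi_k$, as is the case for $k=0$. Then $U_k:=(1+\eta_k)\Phi_k>f_k$, so (2.2) holds for all small $\lambda>0$ and $\lambda_k$ exists. With $\chi:=\min\{\rho,\sigma\}$, either test in Step 2 gives $U_k-f_{k+1}\ge\chi\|s^k\|^2$. Formula (2.3) can be written as

$$\Phi_{k+1}=U_k-\tau_k(U_k-f_{k+1}), \tag{2.5}$$

where $\tau_k:=(1+\tau f_{k+1})/(1+f_{k+1})\in[\tau,1]$. Therefore

$$f_{k+1}\le\Phi_{k+1}\le(1+\eta_k)\Phi_k-\tau\chi\|s^k\|^2. \tag{2.6}$$

By induction, (2.6) holds for all $k$, and so $\Phi_k\le Pf_0$. Summing its second inequality gives $\tau\chi\sum_k\|s^k\|^2\le f_0+\eta Pf_0$. □

## 3 Global and superlinear convergence

Let $L(x^0):=\{x\in\mathbb R^n:\|F(x)\|\le e^\eta f_0\}$. We work under the hypotheses of Tang et al. (2022, Theorem 3).

**Assumption 1**

(i) $L(x^0)$ is bounded.

(ii) $F'$ satisfies a Lipschitz condition on $L(x^0)$.

(iii) $F'$ is nonsingular at each accumulation point of $\{x^k\}$.

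Define the averaged Jacobian

$$A_k:=\int_0^1F'(x^k+ts^k)\,dt,\qquad\text{so that}\qquad y^k=A_ks^k, \tag{3.1}$$

and the relative secant error

$$\zeta_k:=\frac{\|y^k-B_ks^k\|}{\|s^k\|}=\frac{\|(A_k-B_k)d^k\|}{\|d^k\|}. \tag{3.2}$$

We shall compare the two quantities

$$S_k:=\sum_{i=0}^k\|s^i\|,\qquad Z_k:=\Big(\sum_{i=0}^k\zeta_i^2\Big)^{1/2}.$$

### 3.1 Convergence of the iterates

**Lemma 1** *Under Assumption 1, there are constants $m,M>0$ such that*

(i) *$\|y^k\|\ge m\|s^k\|$ for all sufficiently large $k$;*

(ii) *$\|A_{k+1}-A_k\|_F\le M(\|s^k\|+\|s^{k+1}\|)$ for all $k\ge0$.*

**Proof** By Theorem 1, $\{x^k\}$ lies in the bounded set $L(x^0)$ and $s^k\to0$.

Suppose that (i) fails for every $m>0$. Then along some subsequence $y^k/\|s^k\|\to0$, $x^k\to\bar x$ and $s^k/\|s^k\|\to u$, where $\|u\|=1$. Passing to the limit in (3.1) gives $F'(\bar x)u=0$, contrary to Assumption 1(iii).

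For (ii), recall that $f_k\le Pf_0<e^\eta f_0$. Since $F$ is uniformly continuous on bounded sets, the whole segment $[x^k,x^{k+1}]$ lies in $L(x^0)$ for all large $k$. Let $M$ be a Lipschitz constant of $F'$ on $L(x^0)$ in the Frobenius norm. For large $k$ we then have

$$\|A_k-F'(x^{k+1})\|_F\le M\|s^k\|,\qquad \|A_{k+1}-F'(x^{k+1})\|_F\le M\|s^{k+1}\|,$$

which gives (ii). Because $s^k\neq0$, enlarging $M$ covers the finitely many remaining indices. □

**Lemma 2** *Under Assumption 1, there is a constant $C>0$ such that $Z_k\le CS_k$ for all $k\ge0$.*

**Proof** Put $E_k:=B_k-A_k$ and $u:=s^k/\|s^k\|$. Then $\|E_ku\|=\zeta_k$, and (2.4) reads $B_{k+1}-A_k=E_k-\theta_kE_kuu^T$. Expanding the square gives

$$\|B_{k+1}-A_k\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\zeta_k^2. \tag{3.3}$$

Let $c:=\sqrt{1-\theta^2}$ and $W_k:=(\|E_k\|_F^2+c^2Z_{k-1}^2)^{1/2}$, with $Z_{-1}:=0$. Since $\theta_k(2-\theta_k)\ge c^2$, identity (3.3) implies

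$$\big(\|B_{k+1}-A_k\|_F^2+c^2Z_k^2\big)^{1/2}\le W_k. \tag{3.4}$$

Now $W_{k+1}$ is the Euclidean norm, in $\mathbb R^{n\times n}\times\mathbb R$, of

$$(B_{k+1}-A_k,\;cZ_k)+(A_k-A_{k+1},\;0).$$

Hence $W_{k+1}\le W_k+\|A_{k+1}-A_k\|_F$. By (3.4) and Lemma 1(ii),

$$cZ_k\le W_k\le W_0+2MS_k .$$

As $S_k\ge\|s^0\|>0$, we may take $C:=(2M+W_0/\|s^0\|)/c$. □

The next theorem is the central step of the proof.

**Theorem 2** *Under Assumption 1, $\sum_{k\ge0}\|s^k\|<\infty$ and $\sum_{k\ge0}\zeta_k^2<\infty$. In particular, $\{x^k\}$ converges and $\zeta_k\to0$.*

**Proof** Let $r^i:=y^i-B_is^i$, so that $\|r^i\|=\zeta_i\|s^i\|$. From $B_is^i=-\lambda_iF(x^i)$ we get

$$y^i=-\lambda_iF(x^i)+r^i,\qquad F(x^{i+1})=(1-\lambda_i)F(x^i)+r^i .$$

Take norms and add. Since $0<\lambda_i\le1$, the step size cancels:

$$\|y^i\|+f_{i+1}\le f_i+2\zeta_i\|s^i\|. \tag{3.5}$$

By Lemma 1(i) and Theorem 1, we can fix $K$ such that $\|y^i\|\ge m\|s^i\|$ for all $i>K$ and

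$$\Big(\sum_{i>K}\|s^i\|^2\Big)^{1/2}\le\frac{m}{4C}.$$

Sum (3.5) over $K<i\le k$. The Cauchy–Schwarz inequality and Lemma 2 give

$$m(S_k-S_K)\le f_{K+1}+2Z_k\cdot\frac{m}{4C}\le f_{K+1}+\frac m2S_k .$$

Thus $S_k\le2S_K+2f_{K+1}/m$ for every $k>K$. So $\{S_k\}$ is bounded, and by Lemma 2 so is $\{Z_k\}$. □

### 3.2 Superlinear convergence to a solution

**Theorem 3** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm* N-BLM*, with any parameters allowed in Step 0, and let Assumption 1 hold. Then $\lambda_k=1$ for all sufficiently large $k$, and $\{x^k\}$ converges Q-superlinearly to a solution $x^*$ of* (1.1).

**Proof** By Theorem 2, $\{x^k\}$ has a limit $x^*$ and $\zeta_k\to0$. The matrix $J:=F'(x^*)$ is nonsingular by Assumption 1(iii), and $A_k\to J$. Hence, by (3.2),

$$\|F(x^k)+Jd^k\|=\|(J-B_k)d^k\|\le(\|J-A_k\|+\zeta_k)\|d^k\|=o(\|d^k\|). \tag{3.6}$$

In particular $\|d^k\|\le\|J^{-1}\|f_k+o(\|d^k\|)$, so $\|d^k\|=O(f_k)$.

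Put $t_k:=\min\{1,\lambda_k/\delta\}$. Whenever $\lambda_k<1$, this is the last step size rejected by (2.2). We have $\|t_kd^k\|\le\|s^k\|/\delta\to0$. Therefore (3.6) and the continuity of $F'$ at $x^*$ give

$$F(x^k+t_kd^k)=F(x^k)+t_kJd^k+o(t_k\|d^k\|)=(1-t_k)F(x^k)+o(t_kf_k).$$

Also $\|t_kd^k\|^2=o(t_k\|d^k\|)=o(t_kf_k)$, and so

$$\|F(x^k+t_kd^k)\|+\sigma\|t_kd^k\|^2=(1-t_k)f_k+o(t_kf_k). \tag{3.7}$$

For all large $k$, the right-hand side is at most $f_k\le\Phi_k$. Thus $t_k$ satisfies (2.2) and cannot have been rejected. It follows that $\lambda_k=t_k=1$ for all large $k$.

Now (3.7) gives $f_{k+1}=o(f_k)$. Hence $f_k\to0$ and $F(x^*)=0$. Finally,

$$F(x^k)=J(x^k-x^*)+o(\|x^k-x^*\|)$$

with $J$ nonsingular, so for large $k$ the ratio $f_k/\|x^k-x^*\|$ lies between two positive constants. Therefore $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. □

**Remark 1** Theorem 3 contains Theorems 3, 4 and 5 of Tang et al. (2022) and removes the condition (1.2) from the last of them. The proof never requires the test (2.1) to succeed. The theorem therefore also holds if that test is deleted and $\lambda_k$ is always determined by (2.2).

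**Remark 2** Formula (2.3) was used only through (2.5) with $\tau_k\in[\tau,1]$. Hence Theorems 1–3 hold, with the same proofs, when $\Phi_{k+1}$ is defined by (2.5) with arbitrary weights in that interval. This includes averaged reference values in the style of Zhang and Hager (2004). Tang et al. (2022, Remark 2) suggest that rules without a bound $\Phi_k=O(f_k)$ may be unsuitable for proving superlinear convergence. Such a bound is not necessary. For $\tau_k\equiv\tau<1$ we have $\Phi_{k+1}\ge(1-\tau)\Phi_k$, while under Assumption 1 we still have $f_{k+1}=o(f_k)$. The convergence is then superlinear although $\Phi_k/f_k\to\infty$.

## 4 Conclusions

We have reproved the convergence theorem of Tang, Zhou and Sun under their hypotheses, listed in Assumption 1, and without their special choice of $\gamma$. Lemma 2 and inequality (3.5) turn square summability of the steps into summability before the residual is known to tend to zero. Convergence to a solution, acceptance of unit steps and the Q-superlinear rate then follow together from (3.7). With $\tau=1$, the same proof covers the method of Li and Fukushima.
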